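# A nearly optimal projection algorithm for minimizing the norm over the solutions of a Lipschitz pseudomonotone equilibrium problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an equilibrium problem on a compact convex set. The bifunction is convex in its second variable, and it is pseudomonotone and Lipschitz in its first variable on a neighbourhood of the set. We seek a point whose gap is at most ε and whose distance from a given guess exceeds that of the solution set by at most τ. A projection algorithm finds such a point with O(ε⁻²(τ+ε)⁻¹log³(1/ε)) subgradients, in any dimension. In high dimension this is optimal up to the logarithmic factor, even for monotone bifunctions and randomized methods that solve arbitrary convex auxiliary problems. Thus the bilevel problem with τ = 0 has complexity exponent three, whereas exponent two suffices at the lower level. For monotone bifunctions with bounded subgradients that are ν-Hölder in the first variable, the exponent is 2+1/ν.

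**Keywords:** pseudomonotone equilibria; bilevel equilibria; minimum-norm solution; projection method; oracle complexity

**AMS Subject Classifications:** 65K10; 90C33; 90C60

## 1. Introduction and motivation

Let $C\subset\mathbb R^n$ be nonempty, compact and convex, and let $\Omega\supset C$ be open and convex. Suppose that $f:\Omega\times\Omega\to\mathbb R$ vanishes on the diagonal and is convex in its second variable. The equilibrium problem [1] is

$$\text{find } x^*\in C \text{ such that } f(x^*,y)\ge0\quad\forall y\in C. \tag{EP}$$

Its solution set is denoted by $S$. Given a continuous convex function $h$ on $C$, we study the bilevel problem

$$h^*:=\min\{h(x):x\in S\}. \tag{BP}$$

The main case is $h(x)=\|x-x^g\|$, where $x^g\in C$ is a guess. For pseudomonotone $f$, its solution is the limit of the Tikhonov trajectories [2]. These trajectories are difficult to follow, because regularization can destroy pseudomonotonicity.

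Dinh and Muu [3] therefore attacked (BP) directly, by adding a cutting step to the hyperplane projection method of Solodov and Svaiter [4]. Their algorithm needs only joint continuity of $f$ and pseudomonotonicity with respect to $S$. In particular, it avoids the Lipschitz-type condition

$$f(x,y)+f(y,z)\ge f(x,z)-c_1\|x-y\|^2-c_2\|y-z\|^2$$

of [5], which plays the role of smoothness for bifunctions. They proved convergence without a rate. This leaves open how much work (BP) requires in the absence of smoothness, whether it requires more than (EP), and whether the convex auxiliary problems solved at each iteration reduce that work.

To make these questions precise, put

$$\operatorname{gap}(x):=-\min_{y\in C}f(x,y).$$

We call $x\in C$ an *$(\varepsilon,\tau)$-solution* of (BP) if

$$\operatorname{gap}(x)\le\varepsilon,\qquad h(x)\le h^*+\tau .$$

This one-sided criterion is customary. A two-sided estimate of $h^*$ is out of reach of the usual first-order methods even for convex minimization [6]. For the distance objective, all iterates of the bilevel algorithm in [3] satisfy the second inequality with $\tau=0$.

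Several rates are known under other hypotheses. When the lower level is Lipschitz convex minimization, Zhang et al. [6] obtain $O(\varepsilon^{-2}+\tau^{-2})$ up to a logarithm, so that the second level costs almost nothing when $\tau=\varepsilon$. For bounded monotone variational inequalities and convex $h$, iterative regularization gives $O(\varepsilon^{-4})$ when $\tau=\varepsilon$, with infeasibility measured by the weaker dual gap [7]. Faster rates hold for Lipschitz monotone operators [8]. Under the Minty condition, the ellipsoid methods of [9,10] solve single-level problems with dimension-dependent bounds. We know of no published optimal bound for (BP) with a nonsmooth pseudomonotone bifunction.

The purpose of this paper is to determine the dimension-free complexity for the distance objective. Suppose that $f$ is pseudomonotone and Lipschitz in its first variable on a neighbourhood of $C$, and normalize the Lipschitz constant and the diameter. We prove that, for small $\varepsilon$ and $\tau$, the complexity is

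$$\frac1{\varepsilon^2(\tau+\varepsilon)}$$

up to a factor $O(\log^3(1/\varepsilon))$. The upper bound uses only diagonal subgradients. The lower bound holds for monotone bifunctions, even if a query at $x$ reveals the whole function $f(x,\cdot)$. Hence selecting the nearest solution is strictly harder than solving (EP), and auxiliary problems cannot improve the exponent. For monotone $\nu$-Hölder bifunctions with bounded subgradients, the same statement holds with $\tau+\varepsilon^{1/\nu}$ in place of $\tau+\varepsilon$. Our hypotheses are stronger than those of [3], and we claim no rate under pseudomonotonicity with respect to $S$ alone.

The algorithm never adds a regularizer to $f$. It adds constraints, which preserve pseudomonotonicity: first a sublevel set of $h$, and then a sequence of shrinking balls. Each constraint comes with evidence that its removal changes the gap only slightly.

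The construction draws on normalized subgradient estimates [11, Section 3.2], aggregated cuts [12,13], level methods [14], the projection step of [4], and the local-to-global argument for equilibria in [1]. Shrinking the balls is analogous to recursive regularization in convex optimization [15]. The lower bound starts from the hidden-coordinate maximum of Nemirovsky and Yudin [16].

Section 2 contains the assumptions and the basic estimates. Section 3 presents the algorithm and its complexity for a general convex objective. Section 4 proves the lower bound and the main result, Theorem 4.1.

## 2. Preliminaries

We write $B(c,R)$ for the closed Euclidean ball and $P_X$ for the projection onto a closed convex set $X$. Recall that

$$\|P_X(x)-p\|^2\le\|x-p\|^2-\|P_X(x)-x\|^2\quad\forall p\in X. \tag{2.1}$$

**Definition 2.1** The bifunction $f$ is *monotone* on a set if $f(x,y)+f(y,x)\le0$ for all $x,y$ in that set. It is *pseudomonotone* there if $f(x,y)\ge0$ implies $f(y,x)\le0$.

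The following assumptions hold throughout.

**(A1)** For every $x\in\Omega$, $f(x,x)=0$ and $f(x,\cdot)$ is convex on $\Omega$.

**(A2)** $|f(x,y)-f(x',y)|\le\omega(\|x-x'\|)$ for $x,x',y\in C$, where $\omega$ is nondecreasing and $\omega(t)\to0$ as $t\downarrow0$.

A *subgradient query* at $z\in C$ returns an arbitrary subgradient $g(z)$ of $f(z,\cdot)$ at $z$, so that

$$f(z,y)\ge\langle g(z),y-z\rangle\quad\forall y\in\Omega .$$

We put $\hat g(z):=g(z)/\|g(z)\|$, with $\hat g(z):=0$ if $g(z)=0$. A *section query* at $z\in\Omega$ returns the entire function $f(z,\cdot)$. Only queries are counted. Convex programs with explicitly known data are assumed to be solved exactly.

Fix $\varepsilon>0$. We also assume that one of the following holds with a constant $L>0$.

**(P)** $f$ is pseudomonotone on $\Omega$, the function $f(\cdot,y)$ is $L$-Lipschitz on $\Omega$ for every $y\in C$, and $C+B(0,\varepsilon/L)\subset\Omega$.

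**(M)** $f$ is monotone on $C$, and $\|g(z)\|\le L$ for all $z\in C$.

The inclusion in (P) holds for all small $\varepsilon$. Under (P) one may take $\omega(t)=Lt$.

For a nonempty compact convex set $K\subset C$, let $S(K)$ be the solution set of the equilibrium problem on $K$. The next lemma is standard.

**Lemma 2.1** *The set $S(K)$ is nonempty, compact and convex, and $\langle\hat g(z),p-z\rangle\le0$ for all $p\in S(K)$ and $z\in K$.*

*Proof* Ky Fan's inequality [17] gives a solution on a nonempty compact convex set whenever $f$ vanishes on the diagonal, is upper semicontinuous in its first variable and is convex in its second. Thus $S(K)\ne\emptyset$. If $p\in S(K)$ and $z\in K$, then $\langle g(z),p-z\rangle\le f(z,p)\le0$ by pseudomonotonicity.

Conversely, suppose that $p\in K$ and $f(z,p)\le0$ for all $z\in K$. For $y\in K$ and $z=p+\lambda(y-p)$, convexity gives $0\le\lambda f(z,y)$. Letting $\lambda\downarrow0$ shows that $p\in S(K)$. So $S(K)$ is the intersection of the closed convex sets $\{p\in K:f(z,p)\le0\}$, $z\in K$. □

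All our queries are made by the following procedure.

**Procedure Cut$(X,z^1,a,T)$.** Here $X\subset C$ is compact and convex, and $z^1\in X\subset B(z^1,a)$. Compute

$$z^{i+1}:=P_X\Big(z^i-\frac a{\sqrt T}\,\hat g(z^i)\Big),\qquad i=1,\dots,T,$$

and return the affine function

$$\ell(y):=\frac1T\sum_{i=1}^T\langle\hat g(z^i),y-z^i\rangle .$$

**Lemma 2.2** *The function $\ell$ has the following properties.*

(i) *$\ell(y)\ge-a/\sqrt T$ for all $y\in X$.*

(ii) *If $X\subset K$ and $p\in S(K)$, then $\ell(p)\le0$.*

(iii) *If $w\in C$ and $\ell(w)\ge-\gamma$, where $0\le\gamma\le\varepsilon/L$, then $f(w,z)\le L\gamma$ for some $z\in X$.*

*Proof* For $y\in X$, (2.1) gives

$$\|z^{i+1}-y\|^2\le\|z^i-y\|^2+\frac{2a}{\sqrt T}\langle\hat g(z^i),y-z^i\rangle+\frac{a^2}T .$$

Summing yields $0\le2a^2+2a\sqrt T\,\ell(y)$, which is (i). Part (ii) follows from Lemma 2.1.

In (iii), some $z=z^i$ satisfies $\langle\hat g(z),z-w\rangle\le\gamma$. Under (M),

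$$f(w,z)\le-f(z,w)\le\langle g(z),z-w\rangle\le L\gamma .$$

Under (P), the point $u:=w+\gamma\hat g(z)$ belongs to $\Omega$, and $f(z,u)\ge\langle g(z),u-z\rangle\ge0$. Hence $f(u,z)\le0$, and the Lipschitz property gives $f(w,z)\le L\gamma$. □

In (iii) the point $z$ may depend on $w$. This is why we need no averaging of iterates, whose usual analysis relies on monotonicity.

The last lemma measures the effect of removing a ball constraint. The loss is quadratic in $\theta$, which will allow us to remove many balls in succession.

**Lemma 2.3** *Let $\varphi$ be convex on a convex set $K$. Let $p\in K':=K\cap B(c,R)$ satisfy $\varphi(p)=0$, and let $\alpha,\sigma\ge0$ and $0<\theta\le1/4$. Suppose that $\varphi(y)\ge-\alpha\|y-p\|$ on $K'$, and that $\varphi(z)\le\sigma R$ for some $z\in K\cap B(c,\theta R)$. Then*

$$\varphi(y)\ge-\sqrt{(1+16\theta^2)\alpha^2+4\sigma^2}\;\|y-p\|\quad\forall y\in K .$$

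*Proof* Let $y\in K\setminus\{p\}$, $s:=\|y-p\|$ and $d:=(y-p)/s$. If $\|p-c\|<R$ or $\langle d,p-c\rangle<0$, then $p+\lambda d\in K'$ for small $\lambda>0$. Convexity gives $-\alpha\lambda\le(\lambda/s)\varphi(y)$, which suffices.

Otherwise $e:=(p-c)/R$ is a unit vector and $a:=\langle d,e\rangle\in[0,1]$. Write $(z-p)/R=-e+\zeta$, where $\|\zeta\|\le\theta$. For $\beta>a/(1-\theta)$, the vector $d':=d+\beta(-e+\zeta)$ satisfies $\langle d',e\rangle<0$. Thus $p+\lambda d'\in B(c,R)$ for small $\lambda>0$. This point is also a convex combination of $p,y,z$, with weight $\lambda/s$ on $y$ and $\lambda\beta/R$ on $z$. It therefore lies in $K'$, and

$$-\alpha\|d'\|\le\varphi(y)/s+\beta\sigma .$$

Moreover, $\|d'\|\le\sqrt{1-a^2}+(\beta-a)+\beta\theta$. Letting $\beta\downarrow a/(1-\theta)$ and using the Cauchy–Schwarz inequality, we get

$$-\frac{\varphi(y)}s\le\alpha\sqrt{1-a^2}+a\,\frac{2\theta\alpha+\sigma}{1-\theta}\le\Big(\alpha^2+\frac{(2\theta\alpha+\sigma)^2}{(1-\theta)^2}\Big)^{1/2}.$$

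Since $(1-\theta)^{-2}\le2$, the last fraction is at most $16\theta^2\alpha^2+4\sigma^2$. □

## 3. A projection algorithm for the bilevel problem

Let $h_0:=\min_Ch$. Choose $\Delta>0$ with $h\le h_0+\Delta$ on $C$, and let $0<\tau\le\Delta$. The geometry of $h$ enters through a number $\chi>0$ such that

$$\|x-y\|\le\chi\max\Big\{\tau,\ \max_{[x,y]}h-\min_{[x,y]}h\Big\}\quad\forall x,y\in C. \tag{3.1}$$

Thus $\chi$ bounds the length of segments on which $h$ is nearly constant. If $D\ge\operatorname{diam}C$, then $\chi=D/\tau$ is always admissible. Conversely, (3.1) implies $\operatorname{diam}C\le\chi\Delta$.

Choose $\delta>0$ with $\omega(\delta)\le\varepsilon/2$, and set

$$\kappa:=\frac{L\chi\Delta}\varepsilon,\qquad J:=\max\Big\{1,\Big\lceil\log_2\frac{\chi\Delta}\delta\Big\rceil\Big\},\qquad\theta:=\frac1{4\sqrt J},$$

$$T_1:=\lceil(24\kappa)^2\rceil,\qquad T_2:=\lceil J(72\kappa)^2\rceil,\qquad R_j:=2^{-j}\chi\Delta .$$

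Write $Q_r:=\{x\in C:h(x)\le r\}$. The first algorithm tests a level $r\in[h_0,h_0+\Delta]$.

**Algorithm 1.** Set $Y:=Q_r$.

*Step 1.* Compute $t:=r-\min_Yh$. If $t\le\tau$, return LOW.

*Step 2.* Let $X:=Y\cap Q_{r-t/2}$. Pick $z^1\in X$ and compute $\ell:=\mathrm{Cut}(X,z^1,\chi t,T_1)$.

*Step 3.* Let $Y^+:=\{y\in Y:\ell(y)\le0\}$. If $\min_{Y^+}h\le r-3t/4$, return HIGH. Otherwise replace $Y$ by $Y^+$ and go to Step 1.

The second algorithm selects a level and then locates a point below it.

**Algorithm 2.**

*Step 1.* Set $r^-:=h_0$ and $r^+:=h_0+\Delta$. While $r^+-r^->\tau$, apply Algorithm 1 to the midpoint of $[r^-,r^+]$. The midpoint replaces $r^-$ if the answer is LOW, and $r^+$ if it is HIGH.

*Step 2.* Set $K_0:=Q_{r^+}$ and pick $c^0\in K_0$. For $j=0,\dots,J-1$, start from $x:=c^j$ and do the following.

(a) With $a:=\theta R_{j+1}$, compute

$$\ell:=\mathrm{Cut}(K_j\cap B(x,a),x,a,T_2),\qquad x^+:=P_{K_j\cap\{\ell\le0\}}(x).$$

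(b) If $\|x^+-x\|>a/2$, replace $x$ by $x^+$ and repeat (a). Otherwise set

$$c^{j+1}:=x,\qquad K_{j+1}:=K_j\cap B(c^{j+1},R_{j+1}).$$

*Step 3.* Return $c^J$.

**Remark 3.1** The two answers of Algorithm 1 need not describe mutually exclusive situations. LOW certifies that $r$ is not much larger than $h^*$. HIGH certifies that the constraint $h\le r$ can be removed at a small cost in the gap. The bisection needs only one valid certificate at each endpoint.

**Lemma 3.1** *Algorithm 1 is well defined and stops after $O(\log(2\Delta/\tau))$ calls of Cut.*

(i) *If it returns LOW, then $h^*\ge r-\tau$.*

(ii) *If it returns HIGH, then for every $w\in Q_r$ there is $z\in C$ such that*

$$r-h(z)\ge\frac\tau2,\qquad f(w,z)\le\frac\varepsilon{4\Delta}\,\big(r-h(z)\big). \tag{3.2}$$

*Proof* By Lemma 2.2(ii), the sets $Y$ and $Y^+$ always contain the nonempty set $S(Q_r)$. In Step 2 we have $\tau<t\le\Delta$, and $r-t\le h\le r$ on $Y$. Hence $X$ is nonempty and, by (3.1), has diameter at most $\chi t$. So the call of Cut is legitimate. Each return to Step 1 multiplies $t$ by less than $3/4$, which bounds the number of calls.

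(i) There is nothing to prove if $h^*>r$. Otherwise a solution of (BP) belongs to $S(Q_r)\subset Y$, and so $h^*\ge r-t\ge r-\tau$.

(ii) Consider the last round, and choose $v\in Y$ with $\ell(v)\le0$ and $h(v)\le r-3t/4$. If $w\in Y$, then $(2v+w)/3\in X$. Lemma 2.2(i) gives

$$\ell(w)\ge3\ell\Big(\frac{2v+w}3\Big)\ge-\frac{3\chi t}{\sqrt{T_1}}\ge-\frac{\varepsilon t}{8L\Delta}.$$

By Lemma 2.2(iii), some $z\in X$ satisfies $f(w,z)\le\varepsilon t/(8\Delta)$. Since $r-h(z)\ge t/2>\tau/2$, we obtain (3.2).

If $w\in Q_r\setminus Y$, then $\ell'(w)>0$ for the function $\ell'$ of an earlier round. Lemma 2.2(iii), applied to that round with $\gamma=0$, gives a point $z$ with $f(w,z)\le0$ and $r-h(z)>\tau/2$. □

**Lemma 3.2** *Step 2 of Algorithm 2 is well defined and makes at most $256J^2$ calls of Cut. Every $p\in S(K_J)$ satisfies $\|p-c^J\|\le\delta$ and*

$$f(p,y)\ge-\frac\varepsilon{12\chi\Delta}\,\|y-p\|\quad\forall y\in K_0. \tag{3.3}$$

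*Proof* Inductively, $c^j\in K_j\subset B(c^j,R_j)$. Fix $j$ and $q\in S(K_j)$. By Lemma 2.2(ii), every set onto which we project in (a) contains $q$. By (2.1), each repetition decreases $\|x-q\|^2$ by more than $\theta^2R_{j+1}^2/4$. Initially this quantity is at most $4R_{j+1}^2$. There are therefore fewer than $16/\theta^2=256J$ repetitions, and at most $256J$ calls, for each $j$.

Now let $p\in S(K_J)$. Then $\|p-c^J\|\le R_J\le\delta$. Consider the last call for a given $j$, in which $x=c^{j+1}$. Since $p\in K_{j+1}$, the point

$$u:=(1-\theta/2)x^++(\theta/2)p$$

belongs to $K_j$ and satisfies $\|u-x\|\le a/2+\theta R_{j+1}/2=a$. As $\ell(x^+)\le0$, Lemma 2.2(i) yields

$$\ell(p)\ge\frac2\theta\,\ell(u)\ge-\frac{2R_{j+1}}{\sqrt{T_2}}.$$

Here $2R_{j+1}/\sqrt{T_2}\le\chi\Delta/(72\kappa)\le\varepsilon/L$. So Lemma 2.2(iii) gives a point $z\in K_j\cap B(c^{j+1},\theta R_{j+1})$ with

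$$f(p,z)\le\sigma R_{j+1},\qquad\sigma:=\frac{2L}{\sqrt{T_2}}\le\frac\varepsilon{36\chi\Delta\sqrt J}.$$

Apply Lemma 2.3 to $\varphi=f(p,\cdot)$ for $j=J-1,\dots,0$. We obtain $f(p,y)\ge-\alpha_j\|y-p\|$ on $K_j$, where

$$\alpha_J=0,\qquad\alpha_j^2=(1+1/J)\,\alpha_{j+1}^2+4\sigma^2 .$$

Consequently

$$\alpha_0^2=4\sigma^2J\big((1+1/J)^J-1\big)\le9J\sigma^2,$$

which proves (3.3). □

**Theorem 3.1** *Assume (A1), (A2), (3.1), and either (P) or (M). Then Algorithm 2 returns an $(\varepsilon,2\tau)$-solution of (BP) after*

$$O\Big((1+\kappa^2)\big(\log^2(2\Delta/\tau)+J^3\big)\Big)$$

*subgradient queries. The implied constant is absolute.*

*Proof* Step 1 makes $\lceil\log_2(\Delta/\tau)\rceil$ tests, so the count follows from Lemmas 3.1 and 3.2. Let $r$ be the final value of $r^+$. The inequality $h^*\ge r^--\tau$ holds throughout Step 1. Hence $h(c^J)\le r\le h^*+2\tau$.

Take $p\in S(K_J)$, and put $\varphi:=f(p,\cdot)$ and $\alpha:=\varepsilon/(12\chi\Delta)$. We show that

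$$\varphi(y)\ge-\varepsilon/2\quad\forall y\in C. \tag{3.4}$$

For $y\in Q_r$ this follows from (3.3), because $\operatorname{diam}C\le\chi\Delta$.

Suppose that $h(y)>r$. Then $r<h_0+\Delta$, so the level $r$ received the answer HIGH. Let $z$ satisfy (3.2) with $w=p$. Let $m$ minimize $h$ on $[p,z]$, and set $\beta:=r-h(m)$. Then $\beta\ge r-h(z)\ge\tau/2$, and $r-\beta\le h\le r$ on $[p,m]$. By (3.1) and the convexity of $\varphi$,

$$\|m-p\|\le2\chi\beta,\qquad\varphi(m)\le\max\{0,\varphi(z)\}\le\frac{\varepsilon\beta}{4\Delta}.$$

Set $\lambda:=\beta/(h(y)-h(m))\in(0,1)$ and $u:=m+\lambda(y-m)$. Then $u\in Q_r$, $\beta\le\lambda\Delta$, and

$$\|u-p\|\le2\chi\beta+\lambda\chi\Delta\le3\lambda\chi\Delta .$$

Using (3.3) at $u$, we find

$$-3\alpha\lambda\chi\Delta\le\varphi(u)\le\frac{\varepsilon\beta}{4\Delta}+\lambda\varphi(y)\le\lambda\Big(\frac\varepsilon4+\varphi(y)\Big).$$

Since $3\alpha\chi\Delta=\varepsilon/4$, this proves (3.4). Finally, (A2) gives $\operatorname{gap}(c^J)\le\varepsilon/2+\omega(\delta)\le\varepsilon$. □

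We now specialize to the distance objective.

**Corollary 3.1** *Assume (A1), (A2), and either (P) or (M). Let $h(x)=\|x-x^g\|$ with $x^g\in C$, and let $D\ge\operatorname{diam}C$. Suppose that $0<\varepsilon\le LD$, $0\le\tau\le D$, $0<\delta\le D$ and $\omega(\delta)\le\varepsilon/4$. Then an $(\varepsilon,\tau)$-solution can be computed deterministically with*

$$O\Big(\frac{L^2D^3}{\varepsilon^2(\tau+\delta)}\log^3\frac{2D}\delta\Big) \tag{3.5}$$

*subgradient queries.*

*Proof* Let $x,y\in C$ have midpoint $m$. Let $b:=\max\{h(x),h(y)\}$, and let $o$ be the oscillation of $h$ on $[x,y]$. The parallelogram identity gives

$$\tfrac14\|x-y\|^2\le b^2-h(m)^2\le2Do .$$

Thus (3.1) holds at the tolerance $\tau':=(\tau+\delta)/2$ with $\chi=\sqrt{8D/\tau'}$.

Apply Theorem 3.1 with $\varepsilon/2$, $\tau'$ and $\Delta=D$. Then $\kappa^2=64L^2D^3/(\varepsilon^2(\tau+\delta))\ge1$ and $J=O(\log(2D/\delta))$, which gives (3.5). The output $x$ satisfies $\operatorname{gap}(x)\le\varepsilon/2$ and $h(x)\le h^*+\tau+\delta$.

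Move $x$ towards $x^g$ by the distance $\min\{\delta,h(x)\}$. The new point has objective value at most $h^*+\tau$ and gap at most $\varepsilon/2+\omega(\delta)\le\varepsilon$. □

**Corollary 3.2** *Assume (A1), and let $f$ be pseudomonotone and $L$-Lipschitz in its first variable on $\Omega$. Given $x^g\in C$, there is a subgradient method whose outputs $x^k$ converge to $P_S(x^g)$ and satisfy $\|x^k-x^g\|\le\operatorname{dist}(x^g,S)$. For all large $N$, the latest output after $N$ queries has gap $O(LDN^{-1/3}\log N)$.*

*Proof* Choose $\varepsilon_0\le LD$ so that (P) holds. Apply Corollary 3.1 successively with $\varepsilon_k=2^{-k}\varepsilon_0$, $\tau=0$ and $\delta=\varepsilon_k/(4L)$. Computing $x^0,\dots,x^k$ takes $O((LD/\varepsilon_k)^3\log^3(8LD/\varepsilon_k))$ queries, which gives the rate.

The gap is continuous, so every cluster point of $\{x^k\}$ belongs to $S$. Its distance from $x^g$ is at most $\operatorname{dist}(x^g,S)$. Since $S$ is closed and convex, this cluster point is $P_S(x^g)$. Compactness of $C$ gives convergence of the whole sequence. □

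## 4. A matching lower bound

In this section an algorithm may use randomness, make section queries anywhere in $\Omega$, and perform arbitrary computations. It must output a point of $C$. One section query at $x$ supplies all values and subgradients of $f(x,\cdot)$. It also solves every auxiliary problem $\min_{y\in C}\{f(x,y)+G(y)\}$ with known $G$.

We work in $\mathbb R\times\mathbb R^n$ and write $x=(\xi,v)$. Let $C$ be the closed unit ball and $\Omega$ the open ball of radius $2$, both centred at the origin.

The bifunction below hides a long list of coordinates of $v$, and a query typically reveals only the next one. Until many have been found, points with small gap must have $\xi>1/2-t$. An exact solution, however, has $\xi=1/2-2t$ and a small component $v$.

Fix parameters

$$0<\varepsilon\le2^{-14},\qquad0<t\le2^{-10},\qquad\sqrt t/2\le s\le1/2 .$$

Let $d:=2^{14}t\varepsilon$. Let $N$ be the largest even integer not exceeding $s^2/(4d^2)$, and let $\mu:=1/(32dN)$. Since $s^2/(4d^2)\ge64$,

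$$N\ge\frac{s^2}{8d^2},\qquad\mu\le\frac d{4s^2}\le1. \tag{4.1}$$

Given distinct indices $i_1,\dots,i_N\in\{1,\dots,n\}$, define

$$u_0(v):=\max\{0,-v_1,\dots,-v_n\},$$

$$u_j(v):=\max\{u_{j-1}(v),\ (2-j/N)d-v_{i_j}\},\qquad j=1,\dots,N.$$

These functions are convex and $1$-Lipschitz, and $u_0\le\dots\le u_N\le u_0+2d$. Hence the weights

$$\pi_0:=2-\frac{u_N-u_0}d,\qquad\pi_j:=\frac{u_j-u_{j-1}}d\quad(1\le j\le N)$$

are nonnegative and sum to $2$. With $[\,\cdot\,]_a^b$ denoting projection onto $[a,b]$, put

$$\psi(v):=\frac2N\sum_{j>N/2}\Big[\frac{4v_{i_j}}d-1\Big]_0^1,\qquad F(x):=16\varepsilon\Big[\frac{\xi-1/2}t+2\psi(v)\Big]_{-1}^1 .$$

Finally, for $x'=(\xi',v')$, let

$$b(v,v'):=\sum_{j=0}^N\pi_j(v)\big(u_j(v')-u_j(v)\big),$$

$$f(x,x'):=b(v,v')+\mu\langle v,v'-v\rangle+F(x)(\xi'-\xi). \tag{4.2}$$

**Lemma 4.1** *The bifunction (4.2) satisfies (A1), is monotone on $\Omega$, and is $5$-Lipschitz there in its second variable. If $0<\nu\le1$ and $t\ge\varepsilon^{1/\nu}$, then*

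$$|f(x,x')-f(\tilde x,x')|\le300\|x-\tilde x\|^\nu\quad\forall x,\tilde x,x'\in\Omega .$$

*Proof* Assumption (A1) holds because the weights are nonnegative. The Lipschitz constant in $x'$ is at most $2+2\mu+16\varepsilon\le5$.

*Monotonicity.* Put $e_j:=u_j(v)-u_j(v')$ and $e_{-1}:=e_N$. Then

$$b(v,v')+b(v',v)=-\frac1d\sum_{j=0}^N(e_j-e_{j-1})e_j=-\frac1{2d}\sum_{j=0}^N(e_j-e_{j-1})^2\le0 .$$

By the Cauchy–Schwarz inequality, $\psi$ is $\Lambda$-Lipschitz with $\Lambda^2=32/(d^2N)$. Put $e:=(F(x)-F(x'))/(16\varepsilon)$ and $\eta:=\psi(v)-\psi(v')$. Projection onto an interval is nondecreasing and $1$-Lipschitz, so $e^2\le e\big((\xi-\xi')/t+2\eta\big)$. Therefore

$$-(F(x)-F(x'))(\xi-\xi')\le16\varepsilon t(2e\eta-e^2)\le16\varepsilon t\Lambda^2\|v-v'\|^2=\mu\|v-v'\|^2 .$$

The middle term of (4.2) contributes $-\mu\|v-v'\|^2$ to $f(x,x')+f(x',x)$. Thus $f$ is monotone.

*Continuity.* Let $a_j:=u_j(v)-u_0(v)$, and define $a_j'$ and $\tilde a_j$ in the same way from $v'$ and $\tilde v$. Each of these sequences starts at zero, is nondecreasing and is bounded by $2d$. Moreover,

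$$b(v,v')=2\big(u_0(v')-u_0(v)\big)+\frac1d\sum_{j=1}^N(a_j-a_{j-1})(a_j'-a_j). \tag{4.3}$$

Let $\rho:=\|x-\tilde x\|$, $\zeta_j:=a_j-\tilde a_j$ and $c_j:=a_j'-a_j$. The sums in (4.3) for $v$ and for $\tilde v$ differ by

$$\sum_{j=1}^N(\zeta_j-\zeta_{j-1})c_j-\sum_{j=1}^N(\tilde a_j-\tilde a_{j-1})\zeta_j .$$

We have $\zeta_0=0$, $|\zeta_j|\le2\rho$, $|c_N|\le2d$ and $\sum_j|c_{j+1}-c_j|\le4d$. Summation by parts bounds the first sum in absolute value by $12d\rho$. The second is at most $4d\rho$ in absolute value. So $b(\cdot,v')$ is $18$-Lipschitz.

The middle term of (4.2) is $6$-Lipschitz in $x$ on $\Omega$. By (4.1), $\Lambda^2\le256/s^2\le t^{-2}$, and hence $|F(x)-F(\tilde x)|\le48\varepsilon\min\{1,\rho/t\}$. Altogether, since $\rho\le4$ and $t^\nu\ge\varepsilon$,

$$|f(x,x')-f(\tilde x,x')|\le25\rho+192\varepsilon\min\{1,\rho/t\}\le292\rho^\nu .\qquad\square$$

**Lemma 4.2** *The bifunction (4.2) has the following properties.*

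(i) *Problem (EP) has a solution $x^*=(1/2-2t,v^*)$ with $\|v^*\|\le s$.*

(ii) *If $x=(\xi,v)\in C$, $\psi(v)=0$ and $\xi\le1/2-t$, then $\operatorname{gap}(x)>\varepsilon$.*

*Proof* Let $\bar v$ have the entry $2d$ at $i_1,\dots,i_N$ and zero elsewhere. Then $\|\bar v\|=2d\sqrt N\le s$, and $u_j(\bar v)=0$ for all $j$. For every $v$, (4.3) and $\sum_j(a_j-a_{j-1})a_j\ge a_N^2/2$ give

$$b(v,\bar v)\le-2u_0(v)-\frac{a_N^2}{2d}\le0. \tag{4.4}$$

Also,

$$\mu\langle v,\bar v-v\rangle\le\frac\mu4\|\bar v\|^2=\frac d{32}. \tag{4.5}$$

(i) By Ky Fan's inequality, there is $v^*$ in the unit ball of $\mathbb R^n$ such that

$$b(v^*,v')+\mu\langle v^*,v'-v^*\rangle\ge0\quad\text{whenever }\|v'\|\le1. \tag{4.6}$$

Take $v'=\bar v$. By (4.4), $\langle v^*,\bar v-v^*\rangle\ge0$, so $\|v^*\|\le s$. By (4.4) and (4.5), at $v^*$ we have $u_0\le d/64$ and $a_N\le d/4$. Thus $u_N(v^*)\le d/2$, and $v^*_{i_j}\ge d/2$ for every $j$. It follows that $\psi(v^*)=1$ and $F(x^*)=0$. Since $x^*\in C$, (4.6) shows that $x^*\in S$.

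(ii) Here $F(x)=-16\varepsilon$. The point $x':=(3/4,\bar v)$ lies in $C$. By (4.4) and (4.5),

$$f(x,x')\le d/32-4\varepsilon\le\varepsilon/2-4\varepsilon<-\varepsilon .\qquad\square$$

**Lemma 4.3** *Let $n\ge N+64N^4/d^2$. For every randomized algorithm making at most $2^{-32}s^2/(t\varepsilon)^2$ section queries, the indices $i_1,\dots,i_N$ can be chosen so that, with probability at least $3/4$, its output $x=(\xi,v)$ satisfies*

$$\operatorname{gap}(x)>\varepsilon\quad\text{or}\quad\xi>1/2-t .$$

*Proof* By (4.1), the number of queries is at most $N/2$. By adding queries, we may assume that it equals $N/2$.

Let $f^k$ be obtained from (4.2) by replacing each $u_j$ with $u_{\min\{j,k\}}$, also in the weights, and $\psi$ with zero. It depends only on $i_1,\dots,i_k$. Suppose that $0\le k\le N/2$ and

$$|v_{i_j}|\le\frac d{2N}\quad\forall j>k. \tag{4.7}$$

Then $\psi(v)=0$. For $j\ge k+2$ we also have

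$$(2-j/N)d-v_{i_j}\le(2-(k+1)/N)d-v_{i_{k+1}}.$$

Thus $u_j(v)=u_{k+1}(v)$ and $\pi_j(v)=0$ for these $j$. So (4.7) implies the identity of entire sections

$$f(x,\cdot)=f^{k+1}(x,\cdot). \tag{4.8}$$

Fix the random choices of the algorithm, and draw the list of distinct indices uniformly. Consider a simulated run in which the $k$th query $x^k$ is answered with $f^k(x^k,\cdot)$. If the algorithm is undefined on some sequence of answers, extend it arbitrarily. Denote its output by $x^{N/2+1}$.

In this run, $x^{k+1}$ depends only on $i_1,\dots,i_k$. Since $\|x^{k+1}\|<2$, at most $16N^2/d^2$ of its coordinates exceed $d/(2N)$ in absolute value. Given $i_1,\dots,i_k$, each later index is uniform on a set of $n-k$ indices. Hence the probability that $x^{k+1}$ violates (4.7) for some $k\le N/2$ is at most

$$\Big(\frac N2+1\Big)N\,\frac{16N^2}{d^2(n-N)}\le\frac14 .$$

Outside this event, (4.8) shows by induction that the simulated and true runs coincide, and the output has $\psi(v)=0$. Lemma 4.2(ii) then gives the stated alternative. Averaging over the random choices of the algorithm shows that some fixed list of indices has the required property. □

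We can now state the main result. In both classes below, (A1) holds and $\operatorname{diam}C\le2$.

- The class $\mathcal P$ consists of the problems satisfying (P) with $L=1$. For this class we set $\nu=1$.
- For $0<\nu\le1$, the class $\mathcal M_\nu$ consists of the problems satisfying (M) with $L=1$ and (A2) with $\omega(t)=t^\nu$.

**Theorem 4.1** *Let $h(x)=\|x-x^g\|$ with $x^g\in C$, and consider either $\mathcal P$ or $\mathcal M_\nu$. There are constants $c_\nu,C_\nu>0$, depending only on $\nu$, such that the following hold for $0<\varepsilon\le2^{-23}$ and $0\le\tau\le2^{-11}$.*

(i) *In every dimension, a deterministic algorithm finds an $(\varepsilon,\tau)$-solution of every problem in the class with at most*

$$\frac{C_\nu\log^3(1/\varepsilon)}{\varepsilon^2(\tau+\varepsilon^{1/\nu})}$$

*subgradient queries.*

(ii) *Let $C$ be the unit ball and $x^g=0$. In a dimension that is polynomial in $1/\varepsilon$ for fixed $\nu$, every randomized algorithm making at most*

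$$\frac{c_\nu}{\varepsilon^2(\tau+\varepsilon^{1/\nu})}$$

*section queries fails to find an $(\varepsilon,\tau)$-solution, with probability at least $3/4$, on some monotone problem in the class.*

*Proof* Part (i) is Corollary 3.1 with $D=2$, $L=1$ and $\delta=(\varepsilon/4)^{1/\nu}$.

For (ii), use the construction (4.2) with $\hat\varepsilon:=300\varepsilon$ in place of $\varepsilon$, and with

$$t:=\max\{2\tau,\hat\varepsilon^{1/\nu}\},\qquad s:=\sqrt t/2 .$$

These parameters are admissible. By Lemma 4.1, $f/300$ belongs to $\mathcal M_\nu$, and also to $\mathcal P$ when $\nu=1$. By Lemma 4.2(i),

$$(h^*)^2\le(1/2-2t)^2+t/4\le(1/2-3t/2)^2 .$$

Hence an $(\varepsilon,\tau)$-solution for $f/300$ satisfies

$$\xi\le\|x\|\le h^*+\tau\le1/2-t,$$

and its gap for $f$ is at most $\hat\varepsilon$. By Lemma 4.3, an algorithm making at most $2^{-34}/(t\hat\varepsilon^2)$ queries fails to produce such a point with probability at least $3/4$, for a suitable list of indices. This gives the stated bound. Since $t\ge\hat\varepsilon^{1/\nu}$, the dimension required in Lemma 4.3 is polynomial in $1/\varepsilon$. □

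**Remark 4.1**

(i) Taking $\tau=D$ in Corollary 3.1 shows that (EP) alone needs only $O(\varepsilon^{-2}\log^3(1/\varepsilon))$ queries in each of these classes, for fixed $\nu$. The additional requirement $\|x-x^g\|\le\operatorname{dist}(x^g,S)$ raises the exponent to $3$ in $\mathcal P$ and to $2+1/\nu$ in $\mathcal M_\nu$. The lower bound applies in particular to the bilevel algorithm of [3], whatever its regularization function and linesearch parameters.

(ii) The factor $\kappa^2$ in Theorem 3.1 is also sharp for flatter objectives. Consider the class $\mathcal P$ on the unit ball with $h(\xi,v)=\xi+\|v\|^q$, where $q\ge2$ is fixed. If $h$ has oscillation $o\le3$ on $[x,x']$, the parallelogram identity gives $\|(v-v')/2\|^q\le o$. Also $|\xi-\xi'|\le o+q\|v-v'\|$. So (3.1) holds with $\chi=(5+2q)\tau^{1/q-1}$, and $\kappa^2$ has order $\varepsilon^{-2}\tau^{-2+2/q}$.

Conversely, let $\varepsilon\le\tau$, with $\tau$ small in terms of $q$. Take $\hat\varepsilon=300\varepsilon$, $t=300\tau$ and $s=(t/2)^{1/q}$. Then $h^*\le1/2-3t/2$, so every $(\varepsilon,\tau)$-solution for $f/300$ again has $\xi\le1/2-t$. Lemma 4.3 gives a lower bound of the same order $\varepsilon^{-2}\tau^{-2+2/q}$.

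## 5. Conclusion

We have determined, up to logarithmic factors, the dimension-free cost of approximately minimizing the distance to a guess over the solutions of an equilibrium problem. For bifunctions that are pseudomonotone and Lipschitz in the first variable near the feasible set, this cost is $\varepsilon^{-2}(\tau+\varepsilon)^{-1}$. For monotone $\nu$-Hölder bifunctions with bounded subgradients, it is $\varepsilon^{-2}(\tau+\varepsilon^{1/\nu})^{-1}$. Diagonal subgradients attain these bounds, and neither randomization nor exact convex auxiliary problems can improve their exponents. We have not determined the exact logarithmic factor, or the complexity for pseudomonotone bifunctions that are only Hölder continuous.
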